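# On the Graphs for Which Maximum Margin Bayesian Networks Are Bayes Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum margin Bayesian networks (MMBNs) with finite-valued nodes are known to be Bayes consistent on fully connected graphs if there are two classes, or if some class always has posterior probability above 1/2. We determine all graphs on which these two statements hold for every true distribution that factorizes over the graph. For two classes, consistency holds if and only if the families of the class variable and of its children form a chain under inclusion. For three or more classes with a majority class, the exact condition adds that the class variable has at most one non-adjacent spouse, and that this spouse is binary. Both characterizations hold for all state-space sizes and every margin parameter. Without the chain property, MMBNs can fail at arbitrarily low label noise. With it, we bound the posterior probability of the best class that guarantees multi-class consistency for all margin parameters, and we determine it exactly for, among others, three classes or a single spouse. We also characterize the consistent graphs for the convex relaxation with subnormalized parameters.

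## 1 INTRODUCTION

A Bayesian network (BN) classifier predicts the most probable class under a distribution that factorizes over a directed acyclic graph. Its parameters can be trained to maximize a probabilistic margin instead of the likelihood (Guo et al., 2005; Pernkopf et al., 2012). A basic question about the resulting MMBNs is whether their error tends to the Bayes error when the graph is correct.

Tschiatschek and Pernkopf (2013) answered this for fully connected graphs. They proved consistency for two classes, and for more classes if every input has a class of posterior probability above 1/2. They also gave examples in which MMBNs are inconsistent although the model contains the true distribution.

The MM objective is the multi-class hinge loss of Crammer and Singer (2001). For unrestricted scores, the role of a majority class is well understood (Zhang, 2004; Liu, 2007), and more general max-margin losses have since been analyzed (Nowak-Vila et al., 2022; Fei and Luo, 2026). For restricted scores, hinge loss minimization can miss the best available classifier (Ben-David et al., 2012). The bounds of Awasthi et al. (2022) account for such restrictions through an additional gap term. Closest to our positive results, Kitagawa et al. (2021) give a sufficient condition on a binary score class under which the hinge loss finds the best classifier. These works do not identify the BN structures on which MMBNs are consistent.

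We identify them. Call a graph *nested* if the families of the class variable and of its children form a chain. Let $r$ be the number of joint states of the spouses that are not adjacent to the class variable. For finite-valued variables, the following conditions are necessary and sufficient for consistency under all true distributions of the stated kind that factorize over the graph.

| Setting | Normalized parameters | Subnormalized parameters |
|---|---|---|
| Two classes | nested (Theorem 1) | one of these families contains all the others (Theorem 4) |
| Three or more classes, majority class | nested and $r\le2$ (Theorem 2) | the same (Theorem 4) |

Fully connected graphs are nested with $r=1$, so both consistency results of Tschiatschek and Pernkopf are special cases. For two classes and nested graphs, Theorem 1 also covers incorrect models: for almost every distribution, MMBNs converge to the best classifier that the graph represents without ties. Theorem 3 quantifies how far the majority condition must be strengthened when $r\ge3$.

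Sections 2 and 3 provide definitions and tools. Section 4 contains the theorems, and Sections 5 and 6 construct the distributions needed for necessity. Section 7 concludes.

## 2 BACKGROUND

### 2.1 Bayesian Network Classifiers

Let $C$ be the class variable, with state space $\mathrm{sp}(C)=\{1,\dots,K\}$, and let $\mathbf X$ be the features. Every variable has finitely many states, at least two, labeled $1,2,\dots$. An empty set of variables has one joint state. A function of some features is evaluated at a larger assignment by restriction.

Let $\mathcal G$ be a directed acyclic graph on these variables. We write $\mathcal M(\mathcal G)$ for the distributions that factorize over $\mathcal G$ and $\mathcal M_+(\mathcal G)$ for the strictly positive ones.

A distribution $Q$ *induces* a classifier $h$ if $h(\mathbf x)\in\arg\max_cQ(c,\mathbf x)$ for all $\mathbf x$. The set $\mathcal H(\mathcal G)$ consists of the classifiers induced without ties by members of $\mathcal M_+(\mathcal G)$. The risk of $h$ under $P$ is $R_P(h)=P(h(\mathbf X)\ne C)$, and $R_P^*$ is the Bayes risk.

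We call $P$ *$\theta$-dominated* if $\max_cP(c|\mathbf x)>\theta$ whenever $P(\mathbf x)>0$. The majority condition is the case $\theta=1/2$.

### 2.2 Maximum Margin Parameters

Fix $\gamma>0$ and let $d_Q(c,\mathbf x)=\log Q(c,\mathbf x)-\max_{c'\ne c}\log Q(c',\mathbf x)$. Let $P_N$ be the empirical distribution of $N$ i.i.d. samples from $P^*$. The objective of Pernkopf et al. (2012) is

$$\sum_{c,\mathbf x}P_N(c,\mathbf x)\min\big(\gamma,d_Q(c,\mathbf x)\big)=\gamma-L_{P_N}(Q),$$

where

$$L_P(Q)=\sum_{c,\mathbf x}P(c,\mathbf x)\big(\gamma-d_Q(c,\mathbf x)\big)_+ .$$

Put $L_P^*=\inf_{Q\in\mathcal M_+(\mathcal G)}L_P(Q)$. We do not assume that this infimum is attained. An *MMBN sequence* is a sequence $Q_N\in\mathcal M_+(\mathcal G)$ with $L_{P_N}(Q_N)-L^*_{P_N}\to0$, together with induced classifiers $h_N$. Exact maximizers are included.

MMBNs are *consistent* for $P^*$ if, almost surely (a.s.), every MMBN sequence satisfies $R_{P^*}(h_N)\to R^*_{P^*}$. They *fail* for $P^*$ if, a.s., every MMBN sequence satisfies $\liminf R_{P^*}(h_N)>R^*_{P^*}$. Thus failure cannot be repaired by tie-breaking or by choosing another maximizer.

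### 2.3 Nested and Covered Graphs

Fix a topological order, and let $Y_1,\dots,Y_m$ be the children of $C$ in this order. Define

$$A_0=Pa(C),\qquad B_j=Pa(Y_j)\setminus\{C\},\qquad A_j=B_j\cup\{Y_j\}.$$

The sets $A_j\cup\{C\}$ are the families of $C$ and of its children.

**Definition 1.** The graph $\mathcal G$ is *nested* if $A_{j-1}\subseteq B_j$ for $j=1,\dots,m$. It is *covered* if $A_j\subseteq A_m$ for all $j$.

Since $Y_j\notin A_i$ for $i<j$, nested means that the families form a chain, and covered means that one family contains the others. Neither property depends on the order. Naive Bayes with at least two features and tree-augmented naive Bayes with at least three have neither property.

A *spouse* is a feature that is a parent of some $Y_j$ and is not adjacent to $C$. Let $\mathbf S$ be the set of spouses and $r=|\mathrm{sp}(\mathbf S)|$. In a nested graph, $\mathbf S$ is the disjoint union of the sets $B_j\setminus A_{j-1}$. The smallest nested graph with a spouse is $C\to Y\leftarrow S$.

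## 3 PROPERTIES OF THE MM OBJECTIVE

### 3.1 Reduction to the True Distribution

Let $P$ be strictly positive with a unique Bayes classifier $h^*$. We say that $P$ *has a gap* if

$$\inf\{L_P(Q):Q\in\mathcal M_+(\mathcal G)\text{ induces }h^*\}>L_P^*. \tag{1}$$

**Lemma 1.** Almost surely, every MMBN sequence satisfies $L_{P^*}(Q_N)\to L^*_{P^*}$. If $P$ has a gap, then MMBNs fail for all distributions in a neighborhood of $P$ in the full probability simplex.

*Proof.* The losses are nonnegative. Hence $(1-\rho)P\le P'\le(1+\rho)P$ implies $(1-\rho)L_P\le L_{P'}\le(1+\rho)L_P$. By the strong law of large numbers, this applies a.s. to $P^*$ and $P_N$ with $\rho_N\to0$. Therefore

$$(1-\rho_N)L_{P^*}(Q_N)\le(1+\rho_N)L^*_{P^*}+o(1),$$

which proves the first claim.

The same comparison shows that (1) persists near $P$, where $h^*$ remains the unique Bayes classifier. For such a true distribution, $Q_N$ eventually does not induce $h^*$. As there are finitely many classifiers, MMBNs fail. □

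### 3.2 The Objective at a Single Input

Let $\Delta$ be the simplex of class distributions and $\Delta_+$ its strictly positive part. For $p\in\Delta$ and $\pi\in\Delta_+$, define

$$\ell(p,\pi)=\sum_cp(c)\Big(\gamma-\log\pi(c)+\max_{c'\ne c}\log\pi(c')\Big)_+$$

and $e(p,\pi)=\ell(p,\pi)-2\gamma(1-\max_cp(c))$. Then

$$L_P(Q)-2\gamma R_P^*=\sum_{\mathbf x}P(\mathbf x)\,e\big(P(\cdot|\mathbf x),Q(\cdot|\mathbf x)\big). \tag{2}$$

As in Tschiatschek and Pernkopf (2013), we use the posteriors

$$q_a(c)=\frac{\exp(\gamma\,\mathbf 1\{c=a\})}{K-1+\exp(\gamma)},\qquad a=1,\dots,K.$$

They are affinely independent and satisfy $\ell(p,q_a)=2\gamma(1-p(a))$. The next lemma is a quantitative form of the known pointwise optimality of $q_a$ (Zhang, 2004; Liu, 2007).

**Lemma 2.** Suppose $p(a)\ge1/2$. Put $\mu=\max_{c\ne a}\log\pi(c)$, $t=\log\pi(a)-\mu$, and $u_c=\mu-\log\pi(c)\ge0$ for $c\neq a$. Then

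$$e(p,\pi)\ge(2p(a)-1)(\gamma-t)_++(1-p(a))(t-\gamma)_++\sum_{c\ne a}p(c)u_c. \tag{3}$$

Consequently, if $K=2$ or $P^*$ is $1/2$-dominated, then $L^*_{P^*}\le2\gamma R^*_{P^*}$ implies consistency.

*Proof.* The loss of class $a$ is $(\gamma-t)_+$. The loss of a class $c\ne a$ is at least $\gamma+t+u_c$. Averaging and subtracting $2\gamma(1-p(a))$ gives (3).

If a class other than $a$ maximizes $\pi$, then $t\le0$. So for a Bayes classifier $h^*$, (2) and (3) give

$$L_{P^*}(Q_N)-2\gamma R^*_{P^*}\ge\gamma\sum_{\mathbf x:\,h_N(\mathbf x)\ne h^*(\mathbf x)}P^*(\mathbf x)\big(2P^*(h^*(\mathbf x)|\mathbf x)-1\big).$$

By Lemma 1 and the hypothesis, the right-hand side tends to zero. For $K=2$ it is $\gamma$ times the excess risk. In the dominated case, every input of positive probability has a positive weight in the sum. □

### 3.3 Posteriors of Nested Graphs

Let $\mathcal G$ be nested. A *posterior chain* is a family of maps $\pi_j:\mathrm{sp}(A_j)\to\Delta_+$, $j=0,\dots,m$, such that

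$$\pi_{j-1}(\mathbf z)\in\mathrm{conv}\{\pi_j(\mathbf z,y):y\in\mathrm{sp}(Y_j)\}\qquad\text{for all }j\ge1,\ \mathbf z\in\mathrm{sp}(B_j). \tag{4}$$

We write $\pi_j(c|\cdot)$ for the entries. Each step of (4) is the classical splitting of a prior into posteriors; see, e.g., Kamenica and Gentzkow (2011).

**Lemma 3.** Let $\mathcal G$ be nested.

1. For $P\in\mathcal M(\mathcal G)$ and assignments of positive probability, $P(C|\mathbf x_{B_j})=P(C|\mathbf x_{A_{j-1}})$ and $P(C|\mathbf x)=P(C|\mathbf x_{A_m})$. In particular, each $Q\in\mathcal M_+(\mathcal G)$ gives a posterior chain $\pi_j=Q(C|A_j)$.
2. For every posterior chain, $\pi_m$ is a limit of posteriors $Q(C|\mathbf X)$ with $Q\in\mathcal M_+(\mathcal G)$.

*Proof.* The marginal of the nodes preceding $Y_j$ is the product of their tables. The factors that involve $C$ depend only on $C$ and $A_{j-1}$. Thus $C$ is independent of the other preceding nodes given $A_{j-1}$, which is a subset of $B_j$. The same argument for all nodes gives the second identity. Now (4) is the law of total probability.

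For the second part, let $\lambda_j(y|\mathbf z)$ be convex weights realizing (4), and let $\xi>0$. Give $C$ the table $\pi_0$ and give $Y_j$ the table

$$Q_\xi(y|c,\mathbf z)=\frac{(\lambda_j(y|\mathbf z)+\xi)\,\pi_j(c|\mathbf z,y)}{D_j(c,\mathbf z)},$$

where $D_j$ normalizes over $y$. Let all other tables be uniform. As a function of $c$, $Q_\xi(c,\mathbf x)$ is proportional to $\pi_0(c|\mathbf x)\prod_j\pi_j(c|\mathbf x)/D_j(c,\mathbf x)$. As $\xi\to0$, we have $D_j(c,\mathbf x)\to\pi_{j-1}(c|\mathbf x)>0$, and the product telescopes to $\pi_m(c|\mathbf x)$. □

Call a family of maps $a_j:\mathrm{sp}(A_j)\to\mathrm{sp}(C)$ *hereditary* if, for every $j\ge1$ and $\mathbf z\in\mathrm{sp}(B_j)$, some $y$ satisfies $a_j(\mathbf z,y)=a_{j-1}(\mathbf z)$. Then $\pi_j=q_{a_j}$ is a posterior chain. Lemma 3 and continuity of $\ell$ yield

$$L_P^*\le2\gamma R_P(a_m)\qquad\text{for every distribution }P. \tag{5}$$

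## 4 BAYES CONSISTENCY OF MMBNS

The necessity statements below use Propositions 1–3 of Section 5, whose proofs do not depend on the results of this section.

### 4.1 The Binary-Class Case

The next lemma uses the standard random-threshold argument (Kalai et al., 2008). The principle that suitable level sets and step functions make the hinge loss exact is that of Kitagawa et al. (2021). Inequality (5) shows that nested graphs supply these step functions in the limit, despite the normalization constraints.

**Lemma 4.** Let $K=2$ and let $\mathcal G$ be nested. For every distribution $P$,

$$L_P^*=2\gamma\min_{h\in\mathcal H(\mathcal G)}R_P(h).$$

*Proof.* For $Q\in\mathcal M_+(\mathcal G)$, let $f(\mathbf x)=\log[Q(1,\mathbf x)/Q(2,\mathbf x)]$. Let $h_{Q,t}$ predict class 1 exactly when $f>t$. Changing the table of $C$ can shift $f$ by any constant. Subtracting a constant slightly larger than $t$ shows that $h_{Q,t}\in\mathcal H(\mathcal G)$.

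The set of $t\in[-\gamma,\gamma]$ for which $h_{Q,t}$ misclassifies $(1,\mathbf x)$ has length at most $(\gamma-f(\mathbf x))_+$. For $(2,\mathbf x)$, the bound is $(\gamma+f(\mathbf x))_+$. Hence

$$L_P(Q)\ge\int_{-\gamma}^{\gamma}R_P(h_{Q,t})\,dt, \tag{6}$$

which gives the lower bound.

Conversely, let $Q$ induce $h$ without ties, and let $(\pi_j)$ be its posterior chain. Put $a_j=1$ where $\pi_j(1|\cdot)>1/2$, and $a_j=2$ elsewhere. An average above $1/2$ has a term above $1/2$, and an average of at most $1/2$ has a term of at most $1/2$. So $(a_j)$ is hereditary. Since $a_m=h$, (5) gives the upper bound. □

**Theorem 1.** Let $K=2$. Fix the state spaces of the features and $\gamma>0$. The following are equivalent.

1. $\mathcal G$ is nested.
2. MMBNs are consistent for every $P^*\in\mathcal M(\mathcal G)$.
3. MMBNs are consistent for every $P^*$, factorizing or not, that has a Bayes classifier in $\mathcal H(\mathcal G)$.
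4. For Lebesgue-almost every $P^*$ in the full simplex, a.s. every MMBN sequence satisfies $R_{P^*}(h_N)\to\min_{h\in\mathcal H(\mathcal G)}R_{P^*}(h)$.

*Proof.* Lemmas 2 and 4 give $1\Rightarrow3$.

For $3\Rightarrow2$, perturb the tables of $P^*$ to obtain $Q\in\mathcal M_+(\mathcal G)$. A small perturbation preserves the sign of every nonzero difference $P^*(1,\mathbf x)-P^*(2,\mathbf x)$. Thus $h_{Q,0}\in\mathcal H(\mathcal G)$ is a Bayes classifier.

For $1\Rightarrow4$, note that outside finitely many hyperplanes, $R_{P^*}$ has a unique minimizer $h^\circ$ in $\mathcal H(\mathcal G)$. Let every other member be worse by at least $\omega>0$. Suppose that $Q$ induces a classifier that differs from $h^\circ$ at $\mathbf x$. Then $h_{Q,t}(\mathbf x)\ne h^\circ(\mathbf x)$ either for all $t\ge0$ or for all $t<0$. By (6) and Lemma 4, $L_{P^*}(Q)\ge L^*_{P^*}+\gamma\omega$. Lemma 1 therefore gives $h_N=h^\circ$ eventually.

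If $\mathcal G$ is not nested, Proposition 1 provides $P\in\mathcal M_+(\mathcal G)$ with a gap, which refutes 2. The Bayes classifier of $P$ lies in $\mathcal H(\mathcal G)$ and remains optimal near $P$. By Lemma 1, statement 4 is violated on an open set. □

### 4.2 The Multi-Class Case

With more classes, the most probable classes along a posterior chain need not be hereditary. We instead select labels recursively.

For a nested graph, let $n_+$ be the number of joint states of the children of $C$ that have *some* spouse as a parent. Let $n_-$ be the corresponding number for the children that have *every* spouse as a parent. Put

$$\kappa_\pm=\max\big\{2,\ \min\{K,\ r,\ n_\pm+1\}\big\}.$$

**Lemma 5.** Let $\mathcal G$ be nested, and let $P^*\in\mathcal M(\mathcal G)$ be $(1-1/\kappa_+)$-dominated. Then MMBNs are consistent for $P^*$, for every $\gamma>0$.

*Proof.* Put $\varepsilon=1/\kappa_+\le1/2$. Let $\Omega_j\subseteq\mathrm{sp}(A_j)$ be the assignments of positive probability. On $\Omega_m$, let $T_m(\mathbf v)$ consist of the dominant class. For $\mathbf v\in\Omega_{j-1}$, define

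$$T_{j-1}(\mathbf v)=\bigcap_{\mathbf z}\ \bigcup_{y:\,(\mathbf z,y)\in\Omega_j}T_j(\mathbf z,y), \tag{7}$$

where $\mathbf z$ ranges over the extensions of $\mathbf v$ to $B_j$ that have positive probability. There are at most $r_j=|\mathrm{sp}(B_j\setminus A_{j-1})|$ of these, and $\prod_jr_j=r$.

By Lemma 3, for each such $\mathbf z$, the posterior $P^*(C|\mathbf v)$ is an average of the posteriors $P^*(C|\mathbf z,y)$. Downward induction gives, for $\mathbf v\in\Omega_j$,

$$P^*(C\notin T_j(\mathbf v)\,|\,\mathbf v)<\varepsilon\,r_{j+1}\cdots r_m,\qquad P^*(c|\mathbf v)<\varepsilon\quad\text{for }c\notin T_j(\mathbf v). \tag{8}$$

Indeed, both bounds hold for $j=m$ and pass to each union in (7) by averaging. The first passes to the intersection by a union bound over $\mathbf z$. The second passes because a class outside the intersection lies outside one of the unions.

We claim that no $T_j(\mathbf v)$ is empty. Otherwise, take an empty one with $j$ maximal. By (8), $\varepsilon r>1$ and $\varepsilon K>1$. The unions that define $T_j(\mathbf v)$ are nonempty, so $r_{j+1}\ge2$. Thus each of $Y_{j+1},\dots,Y_m$ has a spouse as a parent.

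Choosing one extension $\mathbf z$ at every step writes $P^*(C|\mathbf v)$ as an average of at most $n_+$ posteriors at level $m$. Their dominant classes have total probability above $1-\varepsilon$ under $P^*(C|\mathbf v)$. By (8), that probability is below $n_+\varepsilon$. Hence $\varepsilon(n_++1)>1$ as well. Together these inequalities contradict $\varepsilon=1/\kappa_+$.

Now choose $a_0(\mathbf v)\in T_0(\mathbf v)$ on $\Omega_0$, and arbitrarily elsewhere. Set $a_j(\mathbf z,y)=a_{j-1}(\mathbf z)$, unless $(\mathbf z,y)\in\Omega_j$ and this label lies outside $T_j(\mathbf z,y)$. In that case, choose any member of $T_j(\mathbf z,y)$. Then $a_j\in T_j$ on $\Omega_j$.

If $P^*(\mathbf z)>0$, some $y$ inherits the label by (7). If $P^*(\mathbf z)=0$, every $y$ does. So $(a_j)$ is hereditary, and $a_m$ is a Bayes classifier. Inequality (5) and Lemma 2 complete the proof. □

**Theorem 2.** Let $K\ge3$. Fix the state spaces and $\gamma>0$. MMBNs are consistent for every $1/2$-dominated $P^*\in\mathcal M(\mathcal G)$ if and only if $\mathcal G$ is nested and $r\le2$. In all other cases, they fail for some $1/2$-dominated $P^*\in\mathcal M_+(\mathcal G)$.

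*Proof.* If $\mathcal G$ is nested and $r\le2$, then $\kappa_+=2$ and Lemma 5 applies. Otherwise Proposition 1 or Proposition 2 provides a gap, and Lemma 1 applies. □

Call $\theta\in[0,1)$ *sufficient* if, for every $\gamma>0$, MMBNs are consistent for all $\theta$-dominated $P^*\in\mathcal M(\mathcal G)$.

**Theorem 3.** Fix the state spaces.

1. If $\mathcal G$ is not nested and $K\ge2$, then no $\theta<1$ is sufficient.
2. If $\mathcal G$ is nested and $K\ge3$, then every $\theta\ge1-1/\kappa_+$ is sufficient, and no $\theta<1-1/\kappa_-$ is.

The bounds in part 2 coincide if there is a single spouse, if $\min\{K,r\}\le3$, or if $n_-\ge\min\{K,r\}-1$.

*Proof.* Part 1 follows from Proposition 1 and Lemma 1. Sufficiency in part 2 is Lemma 5. For $\kappa_-\ge3$, the converse follows from Proposition 3 and Lemma 1.

For $\kappa_-=2$, we adapt the three-class example of Tschiatschek and Pernkopf (2013). Let the features be uniform and independent of $C$. Let $C$ have a unique most probable class, with probability in $(\theta,1/2)$. Almost surely, every empirical posterior $p$ eventually satisfies $\max_cp(c)\le1/2$. If class $a$ maximizes $\pi$ with margin $t\ge0$, then

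$$\ell(p,\pi)\ge p(a)(\gamma-t)+(1-p(a))(\gamma+t)\ge\gamma.$$

The uniform distribution has loss $\gamma$, so it is eventually an exact MMBN. It induces every classifier, so consistency does not hold.

Finally, a single spouse gives $n_-=n_+$. Also, $r=1$ gives $\kappa_\pm=2$, and $r\ge2$ gives $2\le n_-\le n_+$. This proves the last statement. □

For example, on $C\to Y\leftarrow S$ with $K\ge3$, a level $\theta$ is sufficient exactly when

$$\theta\ge1-\frac1{\min\{K,\ |\mathrm{sp}(S)|,\ |\mathrm{sp}(Y)|+1\}}.$$

### 4.3 The Relaxation According to Guo et al.

Guo et al. (2005) only require each conditional table to sum to at most one. Define *relaxed MMBNs* by replacing $\mathcal M_+(\mathcal G)$ in Section 2.2 with products of such positive tables. The classifier is read directly from this product. Lemmas 1 and 2 hold with the same proofs.

**Theorem 4.** Fix the state spaces and $\gamma>0$. If $\mathcal G$ is covered, relaxed MMBNs are consistent for every $P^*\in\mathcal M(\mathcal G)$ when $K=2$, and for every $1/2$-dominated one when $K\ge3$. If $\mathcal G$ is not covered, then for every $\theta<1$ they fail for some $\theta$-dominated $P^*\in\mathcal M_+(\mathcal G)$.

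*Proof.* On a covered graph, some Bayes classifier $h^*$ depends only on $A_m$. Let the table of $Y_m$, or of $C$ if $m=0$, be a small constant times $q_{h^*(\mathbf x)}(c)$. Let all other tables be uniform. The loss is $2\gamma R^*_{P^*}$, so Lemma 2 applies. The converse follows from Proposition 1 and Lemma 1. □

Guo et al. also optimize $\gamma$, by minimizing $1/(2\gamma^2)+BN\,L_{P_N}(Q)$ with $B>0$. Theorem 4 applies to exact minimizers of this problem whenever they exist. Indeed, raising all tables to the power $1/\gamma$ and rescaling them turns such a minimizer into an exact relaxed MMBN for margin parameter 1, with the same induced classifiers.

## 5 EXAMPLES OF INCONSISTENT MMBNS

### 5.1 Graphs That Are Not Nested

We use the additive form of BN decision functions (Ling and Zhang, 2002; Varando et al., 2015). The additional point is that normalization prevents later children from compensating for a missing interaction.

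**Proposition 1.** Let $K\ge2$ and $\theta<1$. If $\mathcal G$ is not nested, some $\theta$-dominated $P\in\mathcal M_+(\mathcal G)$ has a gap for every $\gamma>0$. If $\mathcal G$ is not covered, the same holds for the relaxed problem.

*Proof.* Choose $i<j$ and $U\in A_i\setminus B_j$, and put $V=Y_j$. Then $U$ precedes $V$. For the relaxed problem, choose $j=m$, which is possible because $\mathcal G$ is not covered.

*The distribution.* Let $\varepsilon$ be small. Set $P(C=1)=\varepsilon^3$ and $P(C=c)=\varepsilon^7$ for $c\ge3$, with the remaining mass on class 2. Set $P(V=1|c)=\varepsilon^3$ for $c=2$, and $P(V=1|c)=\varepsilon$ otherwise.

- If $U$ is adjacent to $C$, give the event $U=1$ the same conditional probabilities as $V=1$. Either orientation of the edge represents this law of $(C,U)$. Put $D=\{U=1\}$.
- Otherwise, $i\ge1$ and $U$ is a parent of $Y_i$. Set $P(U=1)=\varepsilon$. Set $P(Y_i=1|c,u)=\varepsilon^2$ for $(c,u)=(2,1)$, and $1/2$ otherwise. Put $D=\{U=1,Y_i=1\}$.

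In these feature tables, the remaining states share the remaining mass equally. All other tables are uniform. Thus $P\in\mathcal M_+(\mathcal G)$.

Let $\alpha=\mathbf 1\{U=1\}+\mathbf 1\{V=1\}$ and $\beta=\mathbf 1_D+\mathbf 1\{V=1\}$, so that $\beta\le\alpha$. With constants that depend only on the state spaces,

$$P(1,\mathbf x)\asymp\varepsilon^{3+\alpha},\qquad P(2,\mathbf x)\asymp\varepsilon^{\alpha+2\beta},\qquad P(c,\mathbf x)=O(\varepsilon^7)\quad(c\ge3).$$

The Bayes class is therefore 1 where $\beta=2$, and 2 elsewhere. Its posterior is $1-O(\varepsilon)$ everywhere.

*A constraint on optimal classifiers.* Let $Q$ induce the Bayes classifier. Write $f=\log[Q(1,\cdot)/Q(2,\cdot)]=f_0+\dots+f_m$, where $f_0$ comes from the table of $C$ and $f_l$ from that of $Y_l$. Put $F=f_0+\dots+f_j$.

For fixed parents, $f_l$ with $l\ge1$ is a log-ratio of two probability vectors on $\mathrm{sp}(Y_l)$. It therefore takes a nonnegative value and a nonpositive value. Proceeding in topological order, every assignment of the features up to and including $V$ has one extension with $f\ge F$ and one with $f\le F$. In the relaxed case this is trivial, since $f=F$.

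Set all features up to $V$, except $U$ and $V$, to state 1, and regard $F$ as a function of $(u,v)$. Only $f_j$ depends on $v$, and it does not depend on $u$. Hence

$$F(1,1)=F(1,2)+F(2,1)-F(2,2).$$

Every extension of $(1,1)$ has $\beta=2$ and thus $f\ge0$. It follows that $F(1,1)\ge0$. Consequently, $|\gamma+F|\ge\gamma/3$ at one of the other three pairs. A suitable extension $\mathbf x^\circ$ of that pair satisfies

$$|\gamma+f(\mathbf x^\circ)|\ge\gamma/3,\qquad\alpha(\mathbf x^\circ)\le1. \tag{9}$$

*Comparison of the objectives.* For small $\varepsilon$ and a constant $b>0$,

$$\begin{aligned}
L_P(Q)&\overset{(a)}\ge\sum_{\mathbf x:\,\beta\le1}P(1,\mathbf x)\big[\gamma-f(\mathbf x)+2(\gamma+f(\mathbf x))_+\big]\\
&=\sum_{\mathbf x:\,\beta\le1}P(1,\mathbf x)\big[2\gamma+|\gamma+f(\mathbf x)|\big]\\
&\overset{(b)}\ge2\gamma P(C\ne2)+\gamma\big(b\varepsilon^4-O(\varepsilon^5)\big).
\end{aligned}$$

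Step (a) keeps only classes 1 and 2 and uses $P(2,\mathbf x)\ge2P(1,\mathbf x)$ for $\beta\le1$. Step (b) uses (9) and $P(C=1,\beta=2)+P(C\ge3)=O(\varepsilon^5)$.

The network with constant posterior $q_2$ has loss $2\gamma P(C\ne2)$. So $P$ has a gap for all sufficiently small $\varepsilon$, independently of $\gamma$. □

### 5.2 Nested Graphs with Spouses

Let $\mathcal G$ be nested with $k\ge1$ spouses. Let $Y_j$ be the first child that has all spouses as parents, and put $\mathbf Y=(Y_j,\dots,Y_m)$. Thus $|\mathrm{sp}(\mathbf Y)|=n_-\ge2$. Fix a state $\mathbf y^\circ$ of $\mathbf Y$, and let $\mathbf s^\circ=(1,\dots,1)\in\mathrm{sp}(\mathbf S)$.

A *design* consists of a vector $p\in\Delta_+$ and, for each $\mathbf s\in\mathrm{sp}(\mathbf S)$, a convex decomposition

$$p=\sum_{\mathbf y}\lambda_{\mathbf s,\mathbf y}\,p_{\mathbf s,\mathbf y},\qquad\lambda_{\mathbf s,\mathbf y}>0,\quad p_{\mathbf s,\mathbf y}\in\Delta_+.$$

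We require that each $p_{\mathbf s,\mathbf y}$ has a class $h(\mathbf s,\mathbf y)$ of probability above $1/2$, and that

$$\bigcap_{\mathbf s\ne\mathbf s^\circ}\{h(\mathbf s,\mathbf y):\mathbf y\in\mathrm{sp}(\mathbf Y)\}=\{1\}. \tag{10}$$

For $0<\eta<1/2$, define $P_\eta$ as follows. The variables outside $\mathbf Y$ are independent. The class has law $p$. Each spouse takes state 1 with probability $\eta$ and is otherwise uniform on its other states. The remaining features outside $\mathbf Y$ are uniform. Finally,

$$P_\eta(\mathbf y|c,\mathbf s)=\lambda_{\mathbf s,\mathbf y}\,p_{\mathbf s,\mathbf y}(c)/p(c).$$

Each component of $\mathbf Y$ has $C$, $\mathbf S$ and all earlier components as parents. By the chain rule, $P_\eta\in\mathcal M_+(\mathcal G)$. Its posterior is $p_{\mathbf s,\mathbf y}$ and its Bayes classifier is $h$.

The next lemma says that the frequent spouse states force the learned class prior to $q_1$. The posteriors at the rare state $\mathbf s^\circ$ must then average to $q_1$. Put $n=|\mathrm{sp}(\mathbf X)|$.

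**Lemma 6.** Fix a design and $\gamma>0$. Suppose that $P_\eta$ has no gap along some sequence $\eta\to0$. Then there are vectors $\sigma_{\mathbf x}\in\Delta$, indexed by the inputs with $\mathbf x_{\mathbf S}=\mathbf s^\circ$, with the following properties, where $\mathbf y=\mathbf x_{\mathbf Y}$.

1. $q_1\in\mathrm{conv}\{\sigma_{\mathbf x}\}$.
2. The class $h(\mathbf s^\circ,\mathbf y)$ maximizes $\sigma_{\mathbf x}$.
3. If $\mathbf y\ne\mathbf y^\circ$, then $\sigma_{\mathbf x}\in\Delta_+$ and $e(p_{\mathbf s^\circ,\mathbf y},\sigma_{\mathbf x})\le2\gamma n\,\lambda_{\mathbf s^\circ,\mathbf y^\circ}/\lambda_{\mathbf s^\circ,\mathbf y}$.

The proof is given in Section 6.

**Proposition 2.** Let $\mathcal G$ be nested, $K\ge3$, $r\ge3$ and $\gamma>0$. Then some $1/2$-dominated $P\in\mathcal M_+(\mathcal G)$ has a gap.

*Proof.* Let $0<\delta\le1/24$ and $p=(\frac14+\delta,\frac12-2\delta,\frac14+\delta)$. Split the states $\mathbf s\ne\mathbf s^\circ$ into two nonempty groups, I and II. Use the following decompositions of $p$, in which the states $\mathbf y\ne\mathbf y^\circ$ share the remaining weight equally.

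| $\mathbf s$ | $\lambda_{\mathbf s,\mathbf y^\circ}$ | $p_{\mathbf s,\mathbf y^\circ}$ | $p_{\mathbf s,\mathbf y}$ for $\mathbf y\ne\mathbf y^\circ$ |
|---|---|---|---|
| I | $\frac14$ | $(\frac58+\delta,\frac18-2\delta,\frac14+\delta)$ | $(\frac18+\delta,\frac58-2\delta,\frac14+\delta)$ |
| II | $\frac12$ | $(\frac12+\delta,\frac12-2\delta,\delta)$ | $(\delta,\frac12-2\delta,\frac12+\delta)$ |
| $\mathbf s^\circ$ | $\frac{8\delta}{1+8\delta}$ | $(\frac14+\delta,\frac18-2\delta,\frac58+\delta)$ | $(\frac14+\delta,\frac12+\delta,\frac14-2\delta)$ |

Pad all vectors, including $p$, with zeros to length $K$, and mix each with the uniform distribution with weight $\delta$. This preserves the decompositions. The dominant entries are at least $(1-\delta)(\frac12+\delta)>\frac12$. The dominant classes in the three rows are $\{1,2\}$, $\{1,3\}$ and $\{3,2\}$. So we have a design.

Suppose that no $P_\eta$ has a gap, and apply Lemma 6. For $\mathbf y=\mathbf y^\circ$, property 2 gives $\sigma_{\mathbf x}(1)-\sigma_{\mathbf x}(3)\le0$. For $\mathbf y\ne\mathbf y^\circ$, use the notation of Lemma 2 with $a=2$ and $\pi=\sigma_{\mathbf x}$:

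$$\sigma_{\mathbf x}(1)-\sigma_{\mathbf x}(3)\overset{(a)}\le u_3\overset{(b)}\le7\,e(p_{\mathbf s^\circ,\mathbf y},\sigma_{\mathbf x})\overset{(c)}\le150\,\gamma n^2\delta.$$

Step (a) holds because $u_3\ge(\log\sigma_{\mathbf x}(1)-\log\sigma_{\mathbf x}(3))_+$ and the logarithm has slope at least one on $(0,1]$. Step (b) follows from (3) and $p_{\mathbf s^\circ,\mathbf y}(3)>1/7$. Step (c) is property 3 with $\lambda_{\mathbf s^\circ,\mathbf y^\circ}\le8\delta$ and $\lambda_{\mathbf s^\circ,\mathbf y}\ge3/(4n)$.

Property 1 now implies

$$\frac{\exp(\gamma)-1}{K-1+\exp(\gamma)}=q_1(1)-q_1(3)\le150\,\gamma n^2\delta,$$

which is false for small $\delta$. □

**Proposition 3.** Let $\mathcal G$ be nested with $\kappa=\kappa_-\ge3$. Let $\theta<1-1/\kappa$ and $\gamma>\log(\kappa-1)$. Then some $\theta$-dominated $P\in\mathcal M_+(\mathcal G)$ has a gap.

*Proof.* Since $r\ge\kappa$, there is a map $\tau$ with $\tau(\mathbf s^\circ)=1$ that sends the other spouse states onto $\{2,\dots,\kappa\}$. Since $n_-\ge\kappa-1$, we can let $h(\mathbf s,\cdot)$ map $\mathrm{sp}(\mathbf Y)$ onto $\{1,\dots,\kappa\}\setminus\{\tau(\mathbf s)\}$.

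Let $p_{\mathbf s,\mathbf y}$ put mass $1-1/\kappa$ on $h(\mathbf s,\mathbf y)$ and mass $1/\kappa$ on $\tau(\mathbf s)$. Choose positive weights such that each value of $h(\mathbf s,\cdot)$ receives total weight $1/(\kappa-1)$. For every $\mathbf s$, the average is the uniform distribution on $\{1,\dots,\kappa\}$. Mix all vectors slightly with the uniform distribution on $\mathrm{sp}(C)$, keeping the dominant entries above $\max\{\theta,1/2\}$. This is a design.

If no $P_\eta$ has a gap, property 2 of Lemma 6 gives $\sigma_{\mathbf x}(1)\le\sum_{c=2}^{\kappa}\sigma_{\mathbf x}(c)$ for all $\mathbf x$. By property 1, $q_1$ satisfies the same inequality. This means $\exp(\gamma)\le\kappa-1$, a contradiction. □

## 6 PROOF OF LEMMA 6

*Proof.* Write $E_\eta(Q)=L_{P_\eta}(Q)-2\gamma R^*_{P_\eta}$, and let $E_\eta^*$ be its infimum. By Lemma 2, all terms in (2) are nonnegative. By Lemma 3, evaluating (2) at the last level of any posterior chain gives an upper bound on $E_\eta^*$.

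Along the given sequence, choose $Q_\eta$ inducing $h$ with

$$E_\eta(Q_\eta)\le E_\eta^*+\eta^{k+1}. \tag{11}$$

Let $(\pi_l^\eta)$ be its posterior chain. After passing to a subsequence, $\pi_l^\eta$ converges to a map $\bar\pi_l$ with values in $\Delta$, for every $l$. The limits satisfy (4). Put $\sigma_{\mathbf x}=\bar\pi_m(\mathbf x)$. Property 2 follows by continuity.

*Completing a chain.* No spouse enters after $Y_j$, so $A_m=B_j\cup\mathbf Y$. Suppose that levels $0,\dots,j-1$ of a chain are given, and fix $\mathbf z\in\mathrm{sp}(B_j)$. Prescribe values $\pi_m(\mathbf z,\cdot)$ in $\Delta_+$ such that $\pi_m(\mathbf z,\mathbf y')=\pi_{j-1}(\mathbf z)$ for some $\mathbf y'$. Then

$$\pi_l(\mathbf z,y_j,\dots,y_l)=\pi_m(\mathbf z,y_j,\dots,y_l,y'_{l+1},\dots,y'_m),\qquad l\ge j, \tag{12}$$

satisfies (4) on all assignments extending $\mathbf z$. This can be done separately for each $\mathbf z$.

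*The frequent states.* Set levels $0,\dots,j-1$ equal to $q_1$. At level $m$, use $q_{h(\mathbf s,\mathbf y)}$ for $\mathbf s\ne\mathbf s^\circ$, and $q_1$ for $\mathbf s=\mathbf s^\circ$. By (10) and (12), this extends to a chain. Only inputs with $\mathbf s=\mathbf s^\circ$ contribute to (2), so $E_\eta^*\le2\gamma\eta^k$.

Every input with $\mathbf s\ne\mathbf s^\circ$ has probability at least a constant times $\eta^{k-1}$. By (11), its term $e(p_{\mathbf s,\mathbf y},\pi_m^\eta(\mathbf x))$ is $O(\eta)$. All coefficients in (3) are positive, so $t\to\gamma$ and $u_c\to0$. Hence

$$\bar\pi_m(\mathbf x)=q_{h(\mathbf s,\mathbf y)}\qquad\text{whenever }\mathbf s\ne\mathbf s^\circ. \tag{13}$$

*The prior.* Fix $\mathbf v\in\mathrm{sp}(A_0)$. For each $\mathbf s$, iterating (4) with the spouses held at $\mathbf s$ gives

$$\bar\pi_0(\mathbf v)\in\mathrm{conv}\{\bar\pi_m(\mathbf x):\mathbf x_{\mathbf S}=\mathbf s\}.$$

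Apply this to all $\mathbf s\ne\mathbf s^\circ$. By (10), (13) and affine independence of the $q_c$, we obtain $\bar\pi_0(\mathbf v)=q_1$. Applying it to $\mathbf s^\circ$ gives property 1.

*The rare state.* Some spouse lies outside $A_{j-1}$. Thus every assignment of $A_{j-1}$ extends to an assignment of $B_j$ with $\mathbf s\ne\mathbf s^\circ$. By (4) and (13), all values of $\bar\pi_{j-1}$ lie in $\mathrm{conv}\{q_1,\dots,q_K\}$. On this set, entries are positive and their ratios are at most $\exp(\gamma)$, so $\ell\le2\gamma$.

Modify the chain of $Q_\eta$ only on assignments extending those $\mathbf z\in\mathrm{sp}(B_j)$ with $\mathbf z_{\mathbf S}=\mathbf s^\circ$. At level $m$, put $\pi_{j-1}^\eta(\mathbf z)$ at $\mathbf y^\circ$ and $q_{h(\mathbf s^\circ,\mathbf y)}$ at every other $\mathbf y$. Complete the chain by (12).

Use this chain to bound $E_\eta^*$ in (11). The terms with $\mathbf s\ne\mathbf s^\circ$ cancel. Dividing by $\eta^k$ gives

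$$\sum_{\mathbf x:\,\mathbf x_{\mathbf S}=\mathbf s^\circ}P_\eta(\mathbf x|\mathbf s^\circ)\,e\big(p_{\mathbf s^\circ,\mathbf y},\pi_m^\eta(\mathbf x)\big)\le2\gamma\lambda_{\mathbf s^\circ,\mathbf y^\circ}+o(1).$$

Here $P_\eta(\mathbf x|\mathbf s^\circ)\ge\lambda_{\mathbf s^\circ,\mathbf y}/n$. Each term $e$ is therefore bounded, and so are the corresponding $t$ and $u_c$ by (3). Hence $\sigma_{\mathbf x}\in\Delta_+$. Letting $\eta\to0$ proves property 3. □

## 7 CONCLUSION

We have replaced the assumption of a fully connected graph by necessary and sufficient conditions, both for two classes and for several classes with a majority class. Normalization matters in both cases: the relaxed problem needs only a covered graph, while normalized MMBNs need a nested one, with $r\le2$ in the multi-class case. Naive Bayes with at least two features, and tree-augmented naive Bayes with at least three, can fail under both formulations, even with a correct model and arbitrarily low noise.

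Two quantitative questions remain open. Theorem 3 only brackets the critical dominance level when $\kappa_-<\kappa_+$, which requires at least four classes and spouses that enter at different children. Also, its lower bound above $1/2$ uses a sufficiently large $\gamma$, and we have not determined the critical level for a fixed small $\gamma$. Theorems 1, 2 and 4 have neither restriction.
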